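# Fragmentation Determines the Self-Directed Mistake Bound within a Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-directed learner picks the vertices of a known weighted graph one at a time and predicts each label before seeing it. The edges joining different labels have total weight at most $\gamma$. Zhou (2026) showed that the fragmentation number $\beta_\gamma$ is a lower bound on the minimax number of mistakes and controls when extra labels stop mattering. We prove that the minimax value is also at most $4\beta_\gamma$, on every connected graph and for every palette. More precisely, it lies between the values of the same game on a Gomory–Hu tree at budgets $\gamma$ and $4\gamma$, and in this comparison the constant four is optimal. One deterministic polynomial-time policy achieves the upper bound. It knows neither the budget nor the palette, and after its first round it only copies labels of revealed neighbors. Hence local exploration and palette growth together cost at most a factor of four. We also settle the open question of policy transfer between nonadjacent palettes. For all $r\ge2$ and $D\ge1$, there is one unweighted instance of value $O(r^2D)$ on which, for every $s\ge r+2$, each optimal $s$-label policy has worst-case loss on $r$-label targets exactly $D$ above the optimum.

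**Keywords:** self-directed learning; bounded cuts; Gomory–Hu trees; connected exploration; policy transfer.

## 1 Introduction

Suppose a survey team must classify every parcel of land in a district. It files a guess before each inspection, and each wrong guess has to be corrected. Adjacent parcels usually belong to the same class, and the team may choose its route. How many corrections are unavoidable, and can a nearly optimal route be computed from the map?

We use the model of Zhou (2026). Let $G=(V,E,w)$ be a connected simple graph with $n$ vertices and positive edge weights. For a palette $[q]$ with $q\ge2$ and a budget $\gamma\ge0$, put

$$C_G(h)=\sum_{uv\in E}w_{uv}\mathbf 1\{h(u)\ne h(v)\},\qquad \mathcal H^{(q)}_\gamma=\{h:V\to[q]:C_G(h)\le\gamma\}.$$

In each of $n$ rounds, a deterministic policy $A$ selects a new vertex, predicts its label, and is told the true label. Let $M(A,h)$ count its mistakes on the target $h$. The minimax value is

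$$m_q=m_q(G,\gamma)=\min_A\max_{h\in\mathcal H^{(q)}_\gamma}M(A,h).$$

A *connected-prefix* policy must, after its first round, select a neighbor of a queried vertex. It is *neighbor-anchored* if it also predicts the label of such a queried neighbor. The corresponding values satisfy $m_q\le V^{(q)}_{\rm conn}\le V^{(q)}_{\rm anch}$. The *fragmentation number* $\beta_\gamma$ is the maximum number of components left after deleting edges of total weight at most $\gamma$.

**Why a new upper bound is needed.** Zhou's fragmentation theorem (Theorem 3.2 there) gives $m_q\ge\beta_\gamma$ and shows that $m_q$ is constant for $q\ge\beta_\gamma+1$. It gives no upper bound on $m_q$. The general upper bound in that paper counts how many edges of a spanning tree fit within the budget, and it can be very loose. On $K_n$ with $n\ge4$ and $\gamma=n-1$, it equals $n$, while the value is $3$.

### Main results

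**Fragmentation determines the value.** Let $g_1\le\dots\le g_{n-1}$ be the edge weights of a Gomory–Hu tree of $G$, and set

$$\tau_\gamma=1+\max\{k:0\le k\le n-1,\ g_1+\dots+g_k\le\gamma\}.$$

This is the exact value of the game played on that tree (Zhou, 2026, Corollary 2.10). Theorem 3.1 proves, for every graph, budget and palette,

$$\tau_\gamma\le\beta_\gamma\le m_q\le V^{(q)}_{\rm conn}\le V^{(q)}_{\rm anch}\le\tau_{4\gamma}\le4\tau_\gamma\le4\beta_\gamma .$$

The constant four cannot be lowered in either $\tau_{4\gamma}$ or $4\tau_\gamma$.

**One policy suffices.** The upper bound comes from Theorem 2.3. It gives a polynomial-time neighbor-anchored policy that uses neither $q$ nor $\gamma$. If every nontrivial cut has weight at least $\lambda$, this policy makes at most $1+4C_G(h)/\lambda$ mistakes on every labeling $h$. Here too the constant is optimal, even for unrestricted policies and two labels.

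**Locality and palette growth have bounded cost.** Zhou showed that local exploration can nearly double the value, and left open whether any universal factor suffices. The same paper asks how large $m_{r+1}/m_r$ can be. Corollary 3.2 gives $V^{(q)}_{\rm anch}\le4m_2$ for all $q$, which bounds both ratios by four.

**Transfer overhead is unbounded for nonadjacent palettes.** Zhou obtained arbitrarily large forced overhead for adjacent palettes, and overhead one for nonadjacent palettes. The latter result used a computer calculation when the lower palette is binary. Theorem 4.1 realizes every overhead $D$ for every nonadjacent pair, answering that paper's second open problem without computation. For fixed $r$, the overhead is a constant fraction of the value, which is the largest possible order.

### Relation to prior work

**Self-directed prediction on graphs.** The general model was developed by Goldman and Sloan (1994). Sokolov et al. (2025) studied it on graphs and gave a traversal with at most one more mistake than the number of vertices incident to cut edges. The closest work is Zhou (2026). The protocols, the transfer quantities and the lower bound $m_q\ge\beta_\gamma$ are taken from there.

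**Thin trees.** A recent preprint (OpenAI, 2026a) proves the strong thin tree conjecture: every $k$-edge-connected multigraph has a spanning tree containing at most a $C/k$ fraction of each cut, for a universal constant $C$. A companion preprint gives a polynomial-time construction (OpenAI, 2026b). The previous bound had a further factor polynomial in $\log\log n$ (Anari and Oveis Gharan, 2015). Copying the parent's label along such a tree makes at most $1+C\cdot C_G(h)/k$ mistakes, so the order of growth in our edge-connectivity bound also follows from that theorem. Our proof does not use thin trees. It grows its tree in response to the labels, which permits an elementary argument and gives the optimal constant.

**Cuts and potentials.** Minimum-cut completions were used for prediction by Blum and Chawla (2001). Herbster and Lever (2009) charged online mistakes to the growth of a minimum interpolation energy. Our potential follows this pattern, with one isolating cut per label as in Dahlhaus et al. (1994). We also use the standard uncrossing of a family into level sets (Lovász, 1983), and the comparison between separating cuts and light Gomory–Hu edges due to Saran and Vazirani (1995). The new ingredients are a cut cost that depends on the query order and a proof that a suitable frontier query always exists.

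Section 2 constructs the policy, and Section 3 derives the bounds on the minimax value. Section 4 treats policy transfer.

## 2 Ordered cuts and frontier queries

For disjoint vertex sets, let $w(X,Y)$ be the total weight of the edges between them, and put $d(X)=w(X,V\setminus X)$. Fix a history with nonempty queried set $Q$. Let $U=V\setminus Q$, and let $Q_b$ consist of the queried vertices with label $b$. For $v\in U$, define its connectivity to the queried set by

$$\kappa(v,Q)=\min\{d(P):v\in P\subseteq U\}.$$

Ordinary minimum cuts do not register every mistake. On an unweighted path whose ends have different revealed labels, each inner vertex can take either label at no extra cost. We therefore make the cost depend on the query order.

Regard unqueried vertices as later than all queried ones. For $X\subseteq V$, let $I(X)$ be the total weight of the edges $uv$ with $u\in Q\setminus X$, $v\in X$, and $u$ earlier than $v$. Define

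$$F(X)=d(X)+2I(X),\qquad \phi_b=\min\{F(X):X\cap Q=Q_b\}.$$

For $Y\subseteq U$, write

$$\mu_b(Y)=w(Y,Q\setminus Q_b)-w(Y,Q_b),\qquad \psi_b(Y)=d(Y)+2\mu_b(Y).$$

We have $d(Q_b\cup Y)=d(Q_b)+d(Y)-2w(Y,Q_b)$ and $I(Q_b\cup Y)=I(Q_b)+w(Y,Q\setminus Q_b)$. Hence $F(Q_b\cup Y)=F(Q_b)+\psi_b(Y)$. The *slack* of $Y$ for the label $b$ is

$$\sigma_b(Y)=F(Q_b\cup Y)-\phi_b=\psi_b(Y)-\min_{Y'\subseteq U}\psi_b(Y').$$

The first lemma bounds the total slack of a family in terms of the parts that belong to only one member.

**Lemma 2.1.** *Let $Y_1,\dots,Y_k\subseteq U$, and put $P_i=Y_i\setminus\bigcup_{j\ne i}Y_j$. For every label $b$,*

$$\sum_{i=1}^k\sigma_b(Y_i)\ge\sum_{i=1}^k d(P_i)+2\mu_b\Big(\bigcup_{i=1}^kY_i\Big).$$

*Proof.* Let $Z_\ell$ be the set of vertices lying in at least $\ell$ of the sets $Y_i$. We claim that

$$\sum_i d(Y_i)\ge\sum_i d(P_i)+2w(Z_2,Q)+\sum_{\ell=3}^k d(Z_\ell).\tag{1}$$

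Consider an edge whose endpoints lie in $\alpha$ and $\alpha'$ of the sets, with $\alpha\le\alpha'$. If $\alpha=\alpha'=1$, both sides count it twice when the two sets differ, and neither side counts it otherwise. In the remaining cases, the left side counts it at least $\alpha'-\alpha$ times, and the right side counts it as follows.

| Case | Count on the right |
|---|---|
| $\alpha=0,\ \alpha'\le1$ | $\alpha'$ |
| $\alpha=0,\ \alpha'\ge2$ | at most $2+(\alpha'-2)$ |
| $\alpha=1,\ \alpha'\ge2$ | $1+(\alpha'-2)$ |
| $\alpha\ge2$ | $\alpha'-\alpha$ |

This proves (1).

The function $\mu_b$ is additive over vertices, so $\sum_i\mu_b(Y_i)=\sum_\ell\mu_b(Z_\ell)$. Also $w(Z_2,Q)+\mu_b(Z_2)\ge0$. Combining these facts with (1) gives

$$\sum_i\psi_b(Y_i)\ge\sum_i d(P_i)+2\mu_b(Z_1)+\sum_{\ell=3}^k\psi_b(Z_\ell).$$

The last sum has at most $k$ terms, and $\min\psi_b\le\psi_b(\varnothing)=0$. It is therefore at least $k\min\psi_b$. Subtracting $k\min\psi_b$ from both sides completes the proof. □

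A *frontier edge* is an edge $uv$ with $u\in Q$ and $v\in U$. Call it *good* if

$$\sigma_b(Y)\ge\kappa(v,Q)\quad\text{for every label }b\ne h(u)\text{ and every }Y\text{ with }v\in Y\subseteq U.$$

This condition involves only revealed labels.

**Lemma 2.2.** *Every history with $\varnothing\ne Q\ne V$ has a good frontier edge.*

*Proof.* Frontier edges exist because $G$ is connected. Say that a pair $(Y,b)$ *covers* the frontier edge $uv$ if $v\in Y$ and $b\ne h(u)$. Suppose that no frontier edge is good. Then each frontier edge $uv$ has a *witness*, meaning a pair that covers it and has slack less than $\kappa(v,Q)$.

Choose one witness for each frontier edge, and list the chosen pairs in nonincreasing order of slack. Scan the list once. Delete the current pair whenever the other undeleted pairs still cover every frontier edge. Let $(Y_1,b_1),\dots,(Y_k,b_k)$ be the survivors. They cover every frontier edge, so $k\ge1$.

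When survivor $i$ was scanned, it was the only undeleted pair covering some frontier edge $u_iv_i$. No other survivor covers that edge, and no later pair in the list does. The witness chosen for $u_iv_i$ is thus survivor $i$ itself or an earlier pair, whose slack is at least as large. Consequently

$$\sigma_{b_i}(Y_i)<\kappa(v_i,Q).$$

Put $P_i=Y_i\setminus\bigcup\{Y_j:j\ne i,\ b_j=b_i\}$. Another survivor with label $b_i$ cannot contain $v_i$, since it would then cover $u_iv_i$. Hence $v_i\in P_i\subseteq U$, and

$$\sigma_{b_i}(Y_i)<d(P_i).\tag{2}$$

Let $W_b$ be the union of the surviving sets with label $b$. Applying Lemma 2.1 to each label separately gives

$$\sum_i\sigma_{b_i}(Y_i)\ge\sum_i d(P_i)+2\sum_b\mu_b(W_b).\tag{3}$$

Consider the contribution of a frontier edge $uv$ to $\sum_b\mu_b(W_b)$. It contributes $-w_{uv}$ at most once, namely for $b=h(u)$. Because it is covered, it contributes $+w_{uv}$ for at least one other label. Thus $\sum_b\mu_b(W_b)\ge0$, and (3) contradicts (2). □

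Define the policy $A^\star$ as follows. It begins at any fixed vertex with any prediction. In each later round it takes the first good frontier edge $uv$ in a fixed edge order, queries $v$, and predicts $h(u)$.

**Theorem 2.3.** *The policy $A^\star$ is neighbor-anchored, does not depend on the palette or the budget, and runs in polynomial time for rational weights. Let $v_1,\dots,v_n$ be its query order on an arbitrary labeling $h$, and let $S$ be the set of rounds $t\ge2$ in which it errs. Then*

$$\sum_{t\in S}\kappa\big(v_t,\{v_1,\dots,v_{t-1}\}\big)\le4\,C_G(h).\tag{4}$$

*In particular, if every nontrivial cut has weight at least $\lambda>0$, then $M(A^\star,h)\le1+4C_G(h)/\lambda$.*

*Proof.* Lemma 2.2 shows that the policy is well defined, and it is anchored by construction. For a label $b$ that has not appeared, $\sigma_b(Y)=d(Y)+2w(Y,Q)\ge d(Y)$. Such a label never prevents an edge from being good, so only observed labels need to be tested. For an observed label,

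$$\psi_b(Y)+w(U,Q_b)=w(Q_b,U\setminus Y)+w(Y,U\setminus Y)+3w(Y,Q\setminus Q_b).$$

This is the cut function of a network on $U$ with an added source and sink. Its minimum, with or without the constraint $v\in Y$, takes one minimum-cut computation, as does $\kappa(v,Q)$. Each round therefore needs $O(n^2)$ such computations.

To prove (4), follow the potential $\Phi=\sum_b\phi_b$, which is nonnegative after the first round. A query cannot decrease $F(X)$ for any fixed $X$. It can only shrink the family of sets over which each $\phi_b$ is minimized. Hence no $\phi_b$ ever decreases.

Suppose the policy uses the good edge $uv$ and receives a label $b\ne h(u)$. Every set that remains admissible for $\phi_b$ has the form $Q_b\cup Y$ with $v\in Y\subseteq U$, in the notation from before the query. Its cost was already at least $\phi_b+\kappa(v,Q)$. This mistake therefore raises $\Phi$ by at least $\kappa(v,Q)$.

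At termination, the only admissible set for $b$ is $X_b=h^{-1}(b)$. Each bichromatic edge is counted twice in $\sum_b d(X_b)$. It is counted once in $\sum_b I(X_b)$, for the label of its later endpoint. The final potential is thus $2C_G(h)+2C_G(h)$, which proves (4). The last assertion follows because each term on the left of (4) is at least $\lambda$. □

## 3 Fragmentation and the minimax value

Gomory and Hu (1961) showed that $n-1$ minimum-cut computations produce a weighted tree $T$ on $V$ with two properties. First, each edge of $T$ splits $V$ into two sides whose cut in $G$ has the weight of that edge. Second, the minimum weight of a cut of $G$ separating $u$ from $v$ equals the least weight on the $u$–$v$ path in $T$. The numbers $g_i$ and $\tau_\gamma$ refer to this tree.

**Theorem 3.1.** *For every connected graph with positive edge weights, every $\gamma\ge0$ and every $q\ge2$,*

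$$\tau_\gamma\le\beta_\gamma\le m_q\le V^{(q)}_{\rm conn}\le V^{(q)}_{\rm anch}\le\tau_{4\gamma}\le4\tau_\gamma\le4\beta_\gamma .$$

*Moreover, $M(A^\star,h)\le\tau_{4C_G(h)}$ for every labeling $h$.*

*Proof.* Take the $\tau_\gamma-1$ lightest edges of $T$, and delete their cuts from $G$. The deleted weight is at most $\gamma$, and no remaining edge joins two of the $\tau_\gamma$ resulting pieces of $T$. Hence $\tau_\gamma\le\beta_\gamma$.

The next inequality is Zhou's cube bound. After a deletion attaining $\beta_\gamma$, every binary labeling that is constant on components is feasible. The adversary can therefore contradict the first prediction in each component.

For the upper bound, run $A^\star$ on $h$. Let $c_1\le\dots\le c_k$ be the terms on the left of (4) in sorted order, so that $M(A^\star,h)\le k+1$. Fix $i\le k$, and consider $v_1$ together with the $i$ vertices whose terms are $c_1,\dots,c_i$. Any two of these $i+1$ vertices are separated by a cut of weight at most $c_i$, namely the cut defining the term of the later one.

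These vertices therefore lie in different components once all edges of weight at most $c_i$ are removed from $T$. So $T$ has at least $i$ such edges, which means $g_i\le c_i$. Summing over $i$ and using (4),

$$g_1+\dots+g_k\le4C_G(h).$$

Thus $M(A^\star,h)\le\tau_{4C_G(h)}$, and $V^{(q)}_{\rm anch}\le\tau_{4\gamma}$.

Finally, suppose $\tau_{4\gamma}>4\tau_\gamma$. Then the lightest $4\tau_\gamma$ edges of $T$ have total weight at most $4\gamma$. The lightest $\tau_\gamma$ of them have total weight at most $\gamma$, contrary to the definition of $\tau_\gamma$. □

**Corollary 3.2.** *On every instance, $m_s\le V^{(s)}_{\rm conn}\le V^{(s)}_{\rm anch}\le4m_r$ for all $r,s\ge2$. For rational weights and budget, all three values can be approximated within a factor of four in polynomial time.*

*Proof.* Each of these values lies in $[\tau_\gamma,4\tau_\gamma]$, and $\tau_\gamma$ can be read off from $T$. □

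By comparison, computing $m_2$ exactly is NP-hard (Zhou, 2026, Theorem 3.7). We next examine the constant.

**Proposition 3.3.** *No constant $c<4$ can replace four in any of the bounds*

$$m_q\le\tau_{4\gamma},\qquad m_q\le4\tau_\gamma,\qquad m_q\le1+4\gamma/\lambda,$$

*even for $q=2$ and unweighted graphs. Here $\lambda$ is the minimum cut weight. Any universal bound $m_q\le c\beta_\gamma$ requires $c\ge2+\sqrt2$.*

*Proof.* Take $K_n$ with $n$ even and $\gamma=n^2/4$. Every binary labeling is feasible, so $m_q=n$. Since $\lambda=g_1=\dots=g_{n-1}=n-1$, each of $\tau_{c\gamma}$, $c\tau_\gamma$ and $1+c\gamma/\lambda$ is at most $cn/4+O(1)$. This proves the first statement.

A graph on $n$ vertices with $b$ components has at most $\binom{n-b+1}{2}$ edges. Hence $\binom n2-\binom{n-\beta_\gamma+1}{2}\le n^2/4$. It follows that $\beta_\gamma\le(1-1/\sqrt2)n+O(1)$, and so $m_q/\beta_\gamma\ge2+\sqrt2-o(1)$. □

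## 4 Policy transfer between nonadjacent palettes

For an $s$-label policy $A$ and $q\le s$, let $L_q(A)$ be its worst-case loss on $\mathcal H^{(q)}_\gamma$. For $r<s$, let $\Delta^-_{r\leftarrow s}$ and $\Delta^+_{r\leftarrow s}$ be the minimum and maximum of $L_r(A)-m_r$ over policies with $L_s(A)=m_s$. Since $L_r(A)\le L_s(A)$, Corollary 3.2 gives

$$\Delta^-_{r\leftarrow s}\le\Delta^+_{r\leftarrow s}\le m_s-m_r\le3m_r .$$

For fixed $r$, this linear order is attained even by the best choice of an $s$-optimal policy.

**Theorem 4.1.** *For all integers $r\ge2$ and $D\ge1$, there are a connected simple unweighted graph and an integer budget such that $m_r\le36r^2D$ and, for every $s\ge r+2$,*

$$m_s=m_r+D,\qquad\Delta^-_{r\leftarrow s}=\Delta^+_{r\leftarrow s}=D.$$

It suffices to use positive integer weights. By Proposition 3.3 of Zhou (2026), replacing vertices by large cliques turns a connected graph with such weights and an integer budget into a connected simple unweighted graph. The replacement preserves every $m_q$. It also preserves whether one policy can meet given bounds on $L_r$ and $L_s$ simultaneously.

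Our module adapts the center-and-tag conflict of Zhou's Lemma 4.3. Learning role labels through two-edge paths follows Lemma 3.4 of that paper. We add a linear score that lets $D$ modules share one budget, and an extra vertex $a_0$ that controls the first query, including when $r=2$.

### 4.1 The construction

An *arm* with head $c$ and tail $c'$ is a new vertex joined to $c$ with weight $4$ and to $c'$ with weight $1$. A *spare* with head $c$ is a new vertex joined only to $c$, with weight $5$.

Take vertices $a_0,a_1,\dots,a_r$ and one spare with head $a_0$. Put $B=40D+10$. For $(i,j)=(0,1)$ and for all $1\le i<j\le r$, add a *bundle* of $B$ arms with head $a_i$ and tail $a_j$.

Add $D$ *modules*. Each consists of:

- two vertices $x,y$, with edges $xy$, $ya_1$, $ya_2$ of weights $20$, $20$, $10$;
- one spare with head $x$;
- $K=10r+20$ arms with head $x$, of which $30$ have tail $a_1$ and $10$ have tail $a_i$ for each $2\le i\le r$.

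The bundles contain $N_0=B\big(1+\binom r2\big)$ arms. The whole graph contains $N=N_0+KD\le35r^2D$ arms. Set

$$\gamma=4N+30D+4.$$

The *energy* $\mathcal E$ of a module is the cut weight of its edges $xy,ya_1,ya_2$, plus the number of its arms whose tail has the same label as $x$.

Suppose $a_1,\dots,a_r$ have distinct labels. Name these labels $1,\dots,r$, and call all other labels *fresh*. Then $\mathcal E=30$ in the *tight* configurations

$$(h(x),h(y))=(2,2),\quad(f,1),\quad(f,f)\qquad(f\text{ fresh}).$$

Every other configuration has $\mathcal E\ge40$:

- If $h(y)=1$ and $h(x)\in[r]$, then $\mathcal E=40$.
- If $h(y)\ne1$ and $h(x)\ne h(y)$, both edges of weight $20$ are cut.
- If $h(x)=h(y)\in\{3,\dots,r\}$, then $\mathcal E=40$.

### 4.2 Upper bounds

**Lemma 4.2.** *We have $m_r\le N+1$, and $m_q\le N+D+1$ for every $q>r$.*

*Proof.* The *score* of a part of the graph is five times the number of mistakes there, minus the cut weight there. The policy queries each arm and spare after its head and predicts the head's label. A spare then has score $0$. An arm has score $1$ if it copies a tail whose label differs from the head's. Otherwise its score is at most $0$.

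Query $a_0$ first, for score at most $5$. Query bundle $(0,1)$ and then $a_1$. For $j=2,\dots,r$, query bundle $(1,j)$ and then $a_j$. At each of these tails, predict the most frequent label in the preceding bundle among those different from the head's label. If there is no such label, predict arbitrarily. Count a mistake at the tail as part of that bundle. Then query the remaining bundles.

A bundle whose ends have different labels scores at most $B$. This is immediate unless it includes a mistake at its tail. In that case at most $B/2$ of its arms copy the tail, so it scores at most $B/2+5\le B$. A bundle whose ends have equal labels scores at most $5$.

A module with $e\le2$ mistakes on $\{x,y\}$ scores at most $K-\mathcal E+5e$. Suppose first that $a_1,\dots,a_r$ have distinct labels. A configuration that is not tight then scores at most $K-30$. For $q=r$, predict $2$ at both $x$ and $y$; the only tight configuration gives $e=0$. For $q>r$, query $y$ predicting $1$, and then query $x$ predicting $h(y)$; each tight configuration gives $e=1$. Summing over all parts,

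$$5M-C_G(h)\le5+N-30D+5D\,\mathbf 1\{q>r\}.\tag{5}$$

If two of $a_1,\dots,a_r$ have equal labels, predict arbitrarily at each $x$ and $y$. Every module scores at most $K+10$, and some bundle scores at most $5\le B-40D$. So (5) holds in this case too.

Substituting $C_G(h)\le\gamma$ gives $5M\le5N+9+5D\,\mathbf 1\{q>r\}$. Since $M$ is an integer, the lemma follows. □

### 4.3 The conflict between palettes

The adversary will always choose $h(a_i)=i$ for $1\le i\le r$, choose $h(a_0)\ne1$, and make every module tight. Give each arm an *allowance* of $4$, or $5$ if its head and tail have the same label. Give each spare allowance $0$. If all arms and spares stay within their allowances, the cut weight is at most

$$4N+30D=\gamma-4.$$

A total overrun of $4$ is therefore feasible. We use three response rules.

**Arms.** Once the adversary has fixed the labels of an arm's head and tail, it can contradict any prediction on that arm within the allowance. It returns the head's label unless that was predicted. If it was, the adversary returns the tail's label, or another label of $[r]$ when head and tail agree. All arms are answered this way, so all $N$ arms are mistakes.

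**Spares.** A spare normally copies its head. An arm that copies its head is at least $3$ below its allowance. Using this saving, the adversary can contradict the prediction at one spare for a net overrun of at most $2$. It does so with the label of the spare's head or with another label of $[r]$.

**Opening a star.** Let $c$ be $a_0$ or the vertex $x$ of a module. Its *star* consists of $c$, its spare, and the arms with head $c$. Suppose that this star is untouched and that at least two fresh labels exist. The adversary answers the first query in the star with a fresh label $f$ different from the prediction, and fixes $h(c)=f$. If that query is at $c$ or at the spare, it gives a mistake in addition to those on the arms. If it is at an arm, that arm has copied its head, and the adversary later obtains the additional mistake at the star's spare. Opening a star thus gains one mistake for an overrun of at most $2$.

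*Proof of Theorem 4.1.* Permuting the names in $[r]$ throughout a policy changes none of its losses $L_q$ for $q\ge r$. We may therefore assume that its first prediction differs from any one specified label of $[r]$.

*The lower-palette value.* Fix $h(a_0)=2$, and fix $h(x)=h(y)=2$ in every module. Answer the first query with the fixed label of that vertex, or with its head's label if it is an arm or a spare. We may assume that this is a mistake. If the vertex is an arm, also contradict the prediction at the spare of $a_0$. In either case the adversary forces $N+1$ mistakes with labels from $[r]$. By Lemma 4.2,

$$m_r=N+1\le36r^2D.$$

*Irregular entries.* Now let $s\ge r+2$, and let $A$ be $s$-optimal. Lemma 4.2 gives $L_s(A)\le N+D+1$. Call the first query in a module *regular* if it is at $y$ with prediction $1$, and *irregular* otherwise. The adversary answers a regular entry with $2$ and fixes $h(x)=2$. That module is tight, uses only labels from $[r]$, and yields at least $K+1$ mistakes.

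At the first irregular entry, the adversary can obtain $K+2$ mistakes in that module, with overrun at most $2$:

- If the query is at $y$, it answers $1$, which is a mistake. It later opens the star of $x$, reaching the configuration $(f,1)$.
- If the query is in the star of $x$, it opens that star with a fresh label $f$. It later contradicts the prediction at $y$ using $1$ or $f$.

In each module still untouched at that moment, it fixes $h(x)=r+1$ and contradicts the prediction at $y$ using $1$ or $r+1$. These modules are tight and yield at least $K+1$ mistakes each.

Suppose the adversary also secures $N_0+1$ mistakes outside the modules, with overrun at most $2$. Then an irregular entry leads to a feasible target with at least

$$N_0+1+D(K+1)+1=N+D+2$$

mistakes, which is impossible for $A$.

*The first query lies outside the modules.* Otherwise we may assume that the first prediction is not $1$, so the entry is irregular. The star of $a_0$ is untouched, and opening it secures $N_0+1$ mistakes outside the modules. This gives the contradiction just described.

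*The transfer loss.* Fix $h(a_0)=2$, and treat the first query as in the calculation of $m_r$. This secures $N_0+1$ mistakes outside the modules, with overrun at most $2$ and with labels from $[r]$. Every module must then be entered regularly. The resulting target is feasible and uses only labels from $[r]$, and $A$ makes at least $N_0+1+D(K+1)=N+D+1$ mistakes on it. Hence

$$N+D+1\le L_r(A)\le L_s(A)=m_s\le N+D+1.$$

So $m_s=m_r+D$, and every $s$-optimal policy has $L_r(A)=m_r+D$. The clique replacement gives the simple unweighted instance. □

## 5 Discussion

The two main theorems separate approximate optimality from exact optimality. The single policy $A^\star$ is within a factor of four of the optimum for every budget, palette and access protocol. Exact optimality for one palette can nevertheless force a constant-factor loss on a smaller palette, however many fresh labels are available.

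### Interpretation and scope

The constant four is optimal in the comparisons with the Gomory–Hu tree and with edge connectivity. We have not shown that it is optimal in the other comparisons. The best constant in $m_q\le c\beta_\gamma$ lies between $2+\sqrt2$ and $4$. The best constant in $V^{(q)}_{\rm anch}\le c\,m_q$ lies between $2$ and $4$, where the lower bound is Theorem 5.2 of Zhou (2026). Thus a universal locality constant exists, but Zhou's question of whether it equals two remains open.

## 6 Conclusion

The fragmentation number determines the self-directed mistake bound of every bounded-cut class within a factor of four. A policy meeting this bound needs only minimum-cut computations and the labels of revealed neighbors. The forced transfer overhead between nonadjacent palettes is unbounded, and for a fixed lower palette its worst case is linear in the value.

### Open problems

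1. **A doubled budget.** Is $V^{(q)}_{\rm anch}\le\beta_{2\gamma}$ on every instance? Theorem 3.1 gives $V^{(q)}_{\rm anch}\le\beta_{4\gamma}$.
2. **Large palettes.** Does the supremum of $m_s/m_r$, over all instances and all $s>r$, tend to one as $r\to\infty$? Our results place it between $1+1/(36r^2)$ and $4$.

## References

Nima Anari and Shayan Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *Proceedings of FOCS*, pages 20–39, 2015.

Avrim Blum and Shuchi Chawla. Learning from labeled and unlabeled data using graph mincuts. In *Proceedings of ICML*, pages 19–26, 2001.

Elias Dahlhaus, David S. Johnson, Christos H. Papadimitriou, Paul D. Seymour, and Mihalis Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

Sally A. Goldman and Robert H. Sloan. The power of self-directed learning. *Machine Learning*, 14(3):271–294, 1994.

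Ralph E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9(4):551–570, 1961.

Mark Herbster and Guy Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *Proceedings of COLT*, 2009.

László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026a.

OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026b.

Huzur Saran and Vijay V. Vazirani. Finding $k$ cuts within twice the optimal. *SIAM Journal on Computing*, 24(1):101–108, 1995.

Georgy Sokolov, Maximilian Thiessen, Margarita Akhmejanova, Fabio Vitale, and Francesco Orabona. Self-directed node classification on graphs. In *Proceedings of ALT*, pages 1138–1168, 2025. arXiv:2409.01428.

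Anna Zhou. Self-directed learning of bounded-cut graph labelings. S.-T. Yau High School Science Award (North America), 2026.
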